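# A Short Proof of Superlinear Convergence for Two-Sided Bounds in Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pardalos and Phillips extended Dinkelbach's method so that it encloses the maximum of a ratio between a lower and an upper bound, and stated that both bounds converge superlinearly. A short, self-contained proof of this theorem is given. It assumes that the denominator has a positive minimum, that the problem and its subproblems have optimal solutions, that the subproblems are solved exactly, and that the initial upper bound is valid. At each iteration the gap between the bounds is multiplied by at most a constant times the decrease in the denominator. These decreases telescope, so the gap after $k$ iterations is $O((C/k)^k)$. No differentiability of the parametric function is needed.

**Key words.** Global optimization, fractional programming, Dinkelbach's method, superlinear convergence.

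## 1. Introduction

Let $f$ and $g$ be real functions on a set $S\subset \mathbf{R}^n$, with $g$ positive. The fractional program asks for a point attaining

$$\lambda^*=\max_{x\in S}\frac{f(x)}{g(x)}. \tag{P}$$

The parametric approach of Dinkelbach (1967) finds $\lambda^*$ as the root of

$$M(t)=\max_{x\in S}\,\bigl(f(x)-t\,g(x)\bigr). \tag{GP}$$

It produces increasing lower bounds $\lambda_k$, which Schaible (1976) showed to converge superlinearly. Pardalos and Phillips (1991), working with continuous $f$ and $g$ on a polyhedron, added decreasing upper bounds $\gamma_k$, each the root of a chord of $M$. Their main result is that both sequences converge superlinearly to $\lambda^*$.

Their proof treats the two sequences separately. For the lower bounds it quotes an error estimate of Schaible, a monotonicity property, and a lemma that identifies the limit of the denominators with the denominator at a suitable optimal point. For the upper bounds it applies an interpolation formula involving $M''$ and estimates an iterated product. The second derivative need not exist, even for a quadratic function divided by a linear one (Section 5). The recent treatment by Chen, Zheng and Xia (2025) also assumes that $M$ is twice continuously differentiable when it gives rates for this method.

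The proof presented here estimates only the gap $\gamma_k-\lambda_k$, which dominates both errors. If $x_k$ are Dinkelbach's points and $m=\min_S g>0$, the argument is the chain

$$m\,(\gamma_k-\lambda_k)\;\le\;M(\lambda_k)\;\le\;\bigl(g(x_k)-g(x_{k+1})\bigr)(\lambda_k-\lambda_{k-1}),$$

followed by a telescoping sum. Each inequality comes from substituting the solution of one subproblem into another. No derivative, interpolation formula or convergent subsequence is used, no limiting slope has to be identified, and no outside result is needed beyond the arithmetic–geometric mean inequality.

Several earlier works contain parts of this argument. The right-hand inequality is a rearrangement of one due to Radzik (1992, 1998); see also Dadush *et al.* (2023). Aravkin *et al.* (2016, Theorem A.1) prove superlinear convergence of the Newton and one-sided secant iterations for nonsmooth convex functions, using convergence of the slopes. Wang, Chen and Xia (2027) obtain the rate $(C/k)^k$ for Newton's method and for a safeguarded interpolation method. They pass from summable error ratios to this rate by the arithmetic–geometric mean inequality, as is done below, and they show that the rate is optimal for deterministic methods, apart from the value of $C$. They also use the error certificate $\lambda^*\le t+M(t)/m$ for $t\le\lambda^*$, in our notation. The observation added here is that the chord root is always at least as good as this certificate. Radzik's inequality then contracts the whole enclosure, and one estimate serves for both sequences.

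## 2. Problem Formulation and Basic Properties

The following assumption is in force throughout.

**(A)** Problem (P) has an optimal solution, $m=\min_S g$ exists and is positive, and every instance of (GP) posed by the algorithm has an optimal solution, which is found exactly.

These conditions are implicit in the formulation of Pardalos and Phillips. The required optima exist whenever $S$ is nonempty and compact and $f$ and $g>0$ are continuous. Neither compactness nor continuity is used below.

**LEMMA 1** (Dinkelbach 1967). *If the maximum in* (GP) *is attained, then $M(t)$ has the same sign as $\lambda^*-t$. If $M(t)=0$, every maximizer solves* (P).

*Proof.* Since $g>0$, the number $f(x)-tg(x)$ has the sign of $f(x)/g(x)-t$. Hence the largest values of these two expressions have the same sign, and they vanish at the same points. □

Dinkelbach's iteration starts from any $x_0\in S$ and sets

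$$\lambda_k=\frac{f(x_k)}{g(x_k)},\qquad x_{k+1}\in\arg\max_{x\in S}\,\bigl(f(x)-\lambda_k g(x)\bigr). \tag{1}$$

Thus $\lambda_k\le\lambda^*$ and $M(\lambda_k)\ge0$. The iteration ends if $M(\lambda_k)=0$. Otherwise

$$0<M(\lambda_k)=(\lambda_{k+1}-\lambda_k)\,g(x_{k+1}), \tag{2}$$

so the lower bounds increase strictly.

## 3. Lower Bounds and Convergence Rates

As in Pardalos and Phillips (1991), convergence of $\alpha_k$ to $\alpha^*$ is called *superlinear* if $|\alpha_k-\alpha^*|/\theta^k\to0$ for every $\theta\in(0,1]$. It is called *Q-superlinear* if the ratio of each error to the preceding one tends to zero, which is a stronger property.

All the rates will be expressed through

$$\varepsilon_k=\frac{g(x_k)-g(x_{k+1})}{m}\quad(k\ge1),\qquad C=\frac{g(x_1)-m}{m}.$$

**LEMMA 2** (cf. Radzik 1992). *For every $k\ge1$ for which $x_{k+1}$ is computed,*

$$M(\lambda_k)\le m\,\varepsilon_k\,(\lambda_k-\lambda_{k-1}). \tag{3}$$

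*Moreover, $\varepsilon_k\ge0$ and $\varepsilon_1+\dots+\varepsilon_k\le C$.*

*Proof.* Substitute $x_{k+1}$ into the subproblem for $\lambda_{k-1}$ and use (2):

$$M(\lambda_k)+(\lambda_k-\lambda_{k-1})\,g(x_{k+1})=f(x_{k+1})-\lambda_{k-1}g(x_{k+1})\le M(\lambda_{k-1})=(\lambda_k-\lambda_{k-1})\,g(x_k).$$

This is (3). It forces $\varepsilon_k\ge0$, because $M(\lambda_k)\ge 0$ and $\lambda_k>\lambda_{k-1}$. The sum telescopes to $(g(x_1)-g(x_{k+1}))/m\le C$. □

## 4. Upper Bounds and Convergence Rates

The algorithm of Pardalos and Phillips runs (1) together with a chord step. It takes a tolerance $\delta\ge0$.

**Fract$(S,f,g,\delta)$:**

1. Choose $x_0\in S$ and an upper bound $\gamma_{-1}\ge\lambda^*$. Put $\lambda_0=f(x_0)/g(x_0)$ and $k=0$. If $\gamma_{-1}-\lambda_0\le\delta$, return $x_0$.
2. Find $x_{k+1}$ attaining $M(\lambda_k)$. If $M(\lambda_k)=0$, return $x_{k+1}$.
3. Find $y_k$ attaining $M(\gamma_{k-1})$. If $M(\gamma_{k-1})=0$, return $y_k$.
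4. Let $\gamma_k$ be the root of the line through $(\lambda_k,M(\lambda_k))$ and $(\gamma_{k-1},M(\gamma_{k-1}))$. If $\gamma_k-\lambda_k\le\delta$, return $x_{k+1}$.
5. Put $\lambda_{k+1}=f(x_{k+1})/g(x_{k+1})$, increase $k$ by one, and go to step 2.

The original choice in step 1 is $\gamma_{-1}=(\max_S f)/m$. This is an upper bound when $\max_S f\ge0$, but it can fail otherwise. For $f=-1$ and $g(x)=x$ on $[1,2]$ it equals $-1$, whereas $\lambda^*=-1/2$. When $\max_S f<0$ one can take $\gamma_{-1}=0$. The results below hold for every valid $\gamma_{-1}$.

**THEOREM 1.** *Under* (A), *whenever Fract computes $\gamma_k$,*

$$\lambda_k<\lambda^*\le\gamma_k<\gamma_{k-1}\qquad\text{and}\qquad m\,(\gamma_k-\lambda_k)\le M(\lambda_k). \tag{4}$$

*Proof.* By step 1 or by induction, $\gamma_{k-1}\ge\lambda^*$. The algorithm did not stop in steps 2 and 3, so Lemma 1 gives $\lambda_k<\lambda^*<\gamma_{k-1}$ and $M(\lambda_k)>0>M(\gamma_{k-1})$. The line in step 4 is therefore $s\,(\gamma_k-t)$, with $s>0$ and $\lambda_k<\gamma_k<\gamma_{k-1}$. For every $x\in S$, the definition of $M$ gives

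$$f(x)-t\,g(x)\le s\,(\gamma_k-t)\qquad\text{at } t=\lambda_k \text{ and at } t=\gamma_{k-1}.$$

Both sides are affine in $t$, so the inequality also holds at $t=\gamma_k$. There it reads $f(x)/g(x)\le\gamma_k$, and hence $\lambda^*\le\gamma_k$.

For $x=y_k$ equality holds at $t=\gamma_{k-1}$. Subtracting this equality from the inequality at $t=\lambda_k$ gives $g(y_k)\le s$. Thus $M(\lambda_k)=s\,(\gamma_k-\lambda_k)\ge m\,(\gamma_k-\lambda_k)$. □

The main theorem follows by joining (3) and (4).

**THEOREM 2.** *Assume* (A) *and $\gamma_{-1}\ge\lambda^*$. Whenever Fract computes $\gamma_k$ with $k\ge1$, both $\lambda^*-\lambda_k$ and $\gamma_k-\lambda^*$ are nonnegative and at most*

$$\gamma_k-\lambda_k\le(\lambda^*-\lambda_0)\left(\frac{C}{k}\right)^{k}. \tag{5}$$

*If the algorithm does not stop, the lower and upper bounds both converge superlinearly to $\lambda^*$, and the lower bounds and the gaps converge Q-superlinearly. If $\delta>0$ it does stop. Any point returned has ratio at least $\lambda^*-\delta$.*

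*Proof.* By (4), (3) and $\lambda_k\le\lambda^*\le\gamma_{k-1}$,

$$\gamma_k-\lambda_k\;\le\;\frac{M(\lambda_k)}{m}\;\le\;\varepsilon_k\,(\lambda^*-\lambda_{k-1})\;\le\;\varepsilon_k\,(\gamma_{k-1}-\lambda_{k-1}). \tag{6}$$

Iterating, $\gamma_k-\lambda_k\le(\lambda^*-\lambda_0)\,\varepsilon_1\cdots\varepsilon_k$. The $\varepsilon_i$ are nonnegative with sum at most $C$, so their product is at most $(C/k)^k$ by the arithmetic–geometric mean inequality. This proves (5), and $\lambda^*$ lies in $[\lambda_k,\gamma_k]$ by Theorem 1.

Since $(C/(k\theta))^k\to0$ for every $\theta>0$, both bounds converge superlinearly in an infinite run, and the test in step 4 rules out such a run when $\delta>0$. Since $\varepsilon_k\to0$, the Q-superlinear assertions follow from (6). A point returned in step 2 or 3 is optimal by Lemma 1. A point returned in step 1 or 4 has ratio at least the current lower bound, which is within $\delta$ of an upper bound. □

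This completes the proof of the theorem of Pardalos and Phillips. The estimate (5) does not depend on $\gamma_{-1}$, so a crude initial upper bound does not affect the guarantee.

## 5. Special Cases and a Refinement

This section is not needed for Theorem 2. It compares the smooth and nonsmooth cases and strengthens the conclusion for the upper bounds. Whenever $\gamma_k$ is computed, write

$$a_k=\lambda^*-\lambda_k,\qquad b_k=\gamma_k-\lambda^*,\qquad p_k=\frac{M(\lambda_k)}{a_k},\qquad q_k=\frac{-M(\gamma_{k-1})}{b_{k-1}},$$

where $b_{-1}=\gamma_{-1}-\lambda^*$. Solving for the root in step 4 gives

$$b_k=\frac{(p_k-q_k)\,a_k\,b_{k-1}}{p_ka_k+q_kb_{k-1}}. \tag{7}$$

Suppose first that $M$ is twice continuously differentiable on $[\lambda_0,\gamma_{-1}]$. Then $(p_k-q_k)/(a_k+b_{k-1})$ is a second divided difference of $M$, and the denominator of (7) is $s\,(a_k+b_{k-1})$, with $s\ge m$ as in Theorem 1. Hence $b_k\le\kappa\,a_kb_{k-1}$ with $\kappa=\max M''/(2m)$. The original proof rests on an estimate of this form.

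Such an estimate can fail for quadratic data. Let $S=[0,1]^2$, $g(u,v)=1+u+v$ and $f=g-u^2$, so that $\lambda^*=1$. Start from $x_0=(1,1)$ and $\gamma_{-1}=(\max_S f)/m=9/4$, with $\delta=0$. Direct maximization gives

$$M(1-a)=2a+a^2/4\quad(0\le a\le2),\qquad M(1+b)=-b\quad(b\ge0),$$

so $M$ has a corner at its root. For $0<a\le 2$ the maximizer is $(a/2,1)$, which gives $a_{k+1}=a_k^2/(8+2a_k)>0$. Also $p_k>2$ and $q_k=1$, so $b_k>0$ by (7). The run is therefore infinite, and (7) shows that $b_k/(a_kb_{k-1})\to\infty$. No constant $\kappa$ exists, but Theorem 2 applies.

In the smooth case, $b_k\le\kappa\,a_kb_{k-1}$ also shows that the upper bounds converge Q-superlinearly. This stronger conclusion holds without smoothness as well.

**THEOREM 3.** *Assume* (A) *and $\gamma_{-1}\ge\lambda^*$. If Fract does not stop, then $b_k/b_{k-1}\to0$.*

*Proof.* In an infinite run all $a_k$ and $b_k$ are positive. As a supremum of affine functions, $M$ is convex, and $M(\lambda^*)=0$. Hence $M(t)/(\lambda^*-t)$ is nonincreasing on $t\ne\lambda^*$. It follows that $p_0\ge p_k\ge q_k\ge q_0>0$ and that $d_k=p_k-q_k$ is nonincreasing. With $z_k=a_k/b_{k-1}$, equation (7) becomes

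$$\frac{b_k}{b_{k-1}}=\frac{d_kz_k}{p_kz_k+q_k}\le\frac{d_k}{q_0}\,\min\{1,z_k\}. \tag{8}$$

If $d_k\to0$, the claim follows. Otherwise $d_k\ge d>0$ for all $k$, and (6) and (8) give

$$z_{k+1}=\frac{a_{k+1}}{a_k}\cdot\frac{p_kz_k+q_k}{d_k}\le\varepsilon_{k+1}\,\frac{p_0}{d}\,(z_k+1).$$

Since $\varepsilon_k\to0$, eventually $z_{k+1}\le(z_k+1)/2$, so $z_k$ is bounded. The same inequality then gives $z_k\to0$, and (8) proves the claim. □
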